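# Hoeffding's Sampling Inequality by Exchanging Two Draws

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of Hoeffding says that, in uniform sampling from a finite population, the expectation of a convex function of the sample sum is no larger without replacement than with replacement. We prove this by a short induction whose step exchanges two draws and applies convexity at a midpoint. The proof needs neither a coupling of the two samples nor conditional expectations. We then recover the martingale form of the theorem, due to Luh and Pippenger, from a one-line formula. Finally, we give a martingale coupling between sampling without replacement and any scheme that makes the same number of draws and is invariant under relabeling of the population.

## 1. Introduction

The subject of this paper is the following result of Hoeffding [H, Theorem 4], published in 1963.

*Theorem 1.1:* (W. Hoeffding) Let $c_1,\ldots,c_N$ be real numbers, not necessarily distinct, and let $1\le n\le N$. From this population draw $X_1,\ldots,X_n$ uniformly without replacement, and draw $Y_1,\ldots,Y_n$ uniformly with replacement. Write $S_n=X_1+\cdots+X_n$ and $T_n=Y_1+\cdots+Y_n$. Then every convex $f:\mathbf R\to\mathbf R$ satisfies
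$$\mathrm{Ex}[f(S_n)]\le \mathrm{Ex}[f(T_n)].$$

The theorem is used chiefly to transfer tail bounds. For $u\ge0$, for example, Markov's inequality and the choice $f(x)=e^{ux}$ give
$$\Pr[S_n\ge w]\le e^{-uw}\Bigl(\frac1N\sum_{j=1}^N e^{uc_j}\Bigr)^n,$$
which is Chernoff's bound for independent draws.

Luh and Pippenger [L] deduce Theorem 1.1, by the conditional form of Jensen's inequality, from the following proposition.

*Proposition 1.1:* (K. J. Luh and N. Pippenger) The sums in Theorem 1.1 have a *martingale coupling*: they can be realized on one probability space so that $\mathrm{Ex}[T_n\mid S_n]=S_n$.

Their coupling is produced by a process involving two urns. Hoeffding's own argument, as made explicit by Gross and Nesme [G], also generates one sample from the other. The shortest earlier proof known to us is the uniform case of an argument of Ben-Hamou, Peres and Salez [B, Sections 3 and 4], who draw with replacement until $n$ distinct individuals have appeared. Each of these proofs constructs the two samples jointly, identifies their distributions, computes a conditional mean, and applies Jensen's inequality to a conditional distribution.

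Our proof of Theorem 1.1 omits all four of these steps. It uses the invariance of a random ordering under a transposition, together with the inequality
$$f(x)\le \tfrac12 f(x+h)+\tfrac12 f(x-h). \tag{1.1}$$

These ingredients have precedents. Making the summands independent one at a time is a standard device, which Shao [S1] applies to negatively associated variables. That route to Theorem 1.1 requires the theorem that sampling without replacement is negatively associated (Joag-Dev and Proschan [J]), followed by a covariance argument. Here one transposition does the work of both. Symmetrization in two coordinates occurs in Karlin's study [K] of symmetric sampling plans. Sherman, Koren and Mansour [S2, Section 3], in bounding the error of learning algorithms, split a fresh draw according to whether it repeats an earlier one, and then exchange two draws. What we offer is the combination of these devices in Section 2, which we have not seen elsewhere.

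Section 2 contains the whole proof of Theorem 1.1. Section 3 proves Proposition 1.1, and Section 4 treats other sampling schemes, including the two further ones considered in [L]. None of these sections depends on another, or on any cited result.

## 2. Proof of Theorem 1.1

We use induction on $n$, for all convex $f$ at once, starting from $S_0=T_0=0$. Continue drawing without replacement until $X_1,\ldots,X_N$ is the whole population in random order. We claim that
$$\mathrm{Ex}[f(S_n)]\le \mathrm{Ex}[f(S_{n-1}+X_j)]\qquad\text{for }1\le j\le N. \tag{2.1}$$

Exchanging $X_j$ with $X_n$ preserves the distribution of the ordering. If $j\ge n$, the exchange turns $S_{n-1}+X_j$ into $S_n$, so (2.1) is an equality. If $j<n$, it turns
$$S_{n-1}+X_j=S_n+(X_j-X_n)\qquad\text{into}\qquad S_n-(X_j-X_n).$$
These two variables thus have the same distribution, and their midpoint is $S_n$, so (2.1) follows from (1.1).

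Now let $g(x)=\frac1N\sum_{j=1}^N f(x+c_j)$, which is convex. Since the $X_j$ are the $c_j$ in some order, averaging (2.1) over $j$ gives the first inequality in
$$\mathrm{Ex}[f(S_n)]\le \mathrm{Ex}[g(S_{n-1})]\le \mathrm{Ex}[g(T_{n-1})]=\mathrm{Ex}[f(T_n)].$$
The second inequality is the inductive hypothesis, and the equality holds because $Y_n$ is a uniform draw independent of $T_{n-1}$. ∎

The only property of $f$ used was (1.1), which $g$ inherits. The same proof therefore applies to a population of vectors or matrices, or of elements of any abelian group, and to any real-valued $f$ satisfying (1.1) for all $x$ and $h$.

## 3. Proof of Proposition 1.1

In Section 2, all the choices $j\ge n$ had the same effect as the choice $j=n$. This suggests the following coupling. Let $\xi$ be a uniform random permutation of the labels $1,\ldots,N$, and put $X_i=c_{\xi(i)}$. Let $U_1,\ldots,U_n$ be uniform on $\{1,\ldots,N\}$, independent of each other and of $\xi$. Set
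$$Y_i=X_{J_i},\qquad\text{where } J_i=\min(i,U_i).$$
(Reusing earlier terms of a random ordering to obtain independent draws is a known technique; see [G] and [S2].)

Condition on $\xi(1),\ldots,\xi(i-1)$ and $U_1,\ldots,U_{i-1}$, which determine $Y_1,\ldots,Y_{i-1}$. The label $\xi(J_i)$ equals each of $\xi(1),\ldots,\xi(i-1)$ with probability $1/N$. Otherwise it equals $\xi(i)$, which is uniform over the other $N-i+1$ labels. Hence $\xi(J_i)$ is uniform over all $N$ labels whatever the past, and $Y_1,\ldots,Y_n$ is a sample with replacement.

We finish as in [L]. The conditional means $\mathrm{Ex}[X_j\mid S_n]$ for $1\le j\le n$ are equal by symmetry and add up to $S_n$, so each is $S_n/n$. Since $J_i\le n$ and $J_i$ is independent of $\xi$, we also have $\mathrm{Ex}[Y_i\mid S_n]=S_n/n$. Summing over $i$ gives $\mathrm{Ex}[T_n\mid S_n]=S_n$. ∎

## 4. Other Martingale Couplings

Call a random sequence of labels $\eta=(\eta_1,\ldots,\eta_n)$ *invariant* if $(\pi(\eta_1),\ldots,\pi(\eta_n))$ has the same distribution as $\eta$ for every permutation $\pi$ of $\{1,\ldots,N\}$. For such sequences we replace the transposition by a cycle, and the midpoint by an average of $n$ terms. The argument is a cyclic form of Hoeffding's symmetrization.

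*Proposition 4.1:* Let $1\le n\le N$, and let $S_n$ be as in Theorem 1.1. Let $\eta$ be invariant, and put $R=c_{\eta_1}+\cdots+c_{\eta_n}$. Then $S_n$ can be realized together with variables $R_1,\ldots,R_n$, each distributed as $R$, so that
$$S_n=\frac{R_1+\cdots+R_n}{n}. \tag{4.1}$$
In particular, $S_n$ and $R$ have a martingale coupling.

*Proof:* By any fixed rule, extend $\{\eta_1,\ldots,\eta_n\}$ to a set $A$ of exactly $n$ labels, and choose a permutation $\sigma$ that acts as a single cycle on $A$ and fixes the other labels. Let $\xi$ be a uniform random permutation independent of $\eta$, and put
$$S_n=\sum_{a\in A}c_{\xi(a)},\qquad R_t=\sum_{i=1}^n c_{\xi(\sigma^t(\eta_i))}\quad(1\le t\le n).$$

Given $\eta$, the set $\xi(A)$ is a uniform $n$-element subset, so $S_n$ has the required distribution. Given $\eta$, the permutation $\xi\circ\sigma^t$ is also uniform. It is therefore independent of $\eta$, and by invariance $R_t$ is distributed as $R$. As $t$ runs from $1$ to $n$, each $\sigma^t(\eta_i)$ runs once through $A$, which proves (4.1).

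Finally, let $\tau$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Then $R_\tau$ is distributed as $R$, and (4.1) gives $\mathrm{Ex}[R_\tau\mid S_n]=S_n$. ∎

The labels are invariant when we draw without replacement from a population holding $k\ge1$ copies of each individual. They are also invariant when we start with one copy of each individual and replace every individual drawn by $d\ge1$ copies. These two cases give Propositions 3.1 and 3.2 of [L].

## 5. Acknowledgment

The notation follows [L]. The account of Hoeffding's argument relies on [G]. The descriptions of [J], [K] and [S1] are from memory, and we have not compared Section 2 with the texts of those papers.
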